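# Optimal Geometric Rates of Variable-Basis Approximation With Coefficients Fixed in Advance

Claude

*Autonomous unpublished manuscript*

Abstract—**Kůrková and Sanguineti proved that every function in the convex hull of a dictionary is approximated at a geometric rate by convex combinations of $n$ dictionary elements. It is shown here that the coefficients need not be adjusted: one sequence of coefficient vectors serves all spaces, dictionaries, and functions. For each finite dictionary, its ratio of convergence is given by an entropy formula, and no other fixed coefficients do better on a set of positive measure. For a convex combination of $m$ elements, the ratio is at most $m^{-1/(m-1)}$, whereas the classical construction gives $1-1/m$. The best parameter valid uniformly in the function is also determined. The results extend the geometric bound to closed convex hulls of dictionaries of finite-valued functions, where they are sharp even for adjustable coefficients.**

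Index Terms—**Approximation from a dictionary, entropy, geometric rates, prescribed coefficients, variable-basis approximation.**

## I. Introduction

A variable-basis model, such as a network with one hidden layer, forms a combination $w_1g_1+\dots+w_ng_n$ of units from a dictionary $G$. Usually both the units and the coefficients are fitted to the target function $f$. It is natural to ask how much accuracy can be obtained from the choice of units alone.

The basic estimate for such models is due to Maurey [1], Jones [2], and Barron [3]. For $f$ in the closed convex hull of a bounded subset of a Hilbert space, the squared error is of order $1/n$. Equal coefficients suffice for this rate.

Geometric rates have been derived by fitting the coefficients as well. Lavretsky [4] replaced $1/n$ by $(1-\delta^2)^{n-1}$ under an angular condition on $f$. Kůrková and Sanguineti [5] obtained a bound of this form for every $f$ in the convex hull, with an unspecified parameter $\delta_f$. Their incremental construction computes each coefficient from $f$. The linearly convergent Frank–Wolfe methods studied in [6] also adapt their coefficients. However, if $f$ is a combination of $m$ units, adjustable coefficients give zero best approximation error for $n\ge m$. So the bound in [5] does not single out an optimal asymptotic ratio. With coefficients fixed in advance, there is such a ratio to be found.

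Several earlier results concern fixed coefficients. Temlyakov [7] studied greedy expansions with prescribed coefficients. Tinarrage [8] gave a sharp bound for equally weighted averages of the vertices of a simplex; these averages are too few to give geometric rates. Broomhead, Montaldi, and Sidorov [9] showed that a geometric progression of coefficients with ratio $1-1/m$ represents every point of a simplex with $m$ vertices, and that smaller ratios leave holes (see [10] for an integer analogue). For triangles and smaller ratios, there are results on the interior, measure, and dimension of the represented set [11], [12], but they do not give an estimate for every $f$. Lueker [13] proved that subset sums of random numbers approximate all points of an interval exponentially well. Used coordinate by coordinate, this leads to ratios of the form $e^{-c/m}$. The number $m^{-1/(m-1)}$ is known from the problem of splitting random numbers into $m$ groups with nearly equal sums [14], [15], which corresponds to a single target, the barycenter of a simplex.

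In this paper, we prove that the theorem of Kůrková and Sanguineti holds with coefficients that depend only on $n$. The same coefficients attain, for all finite dictionaries simultaneously, the best ratio possible for fixed coefficients, and we give a formula for this ratio. For every convex combination of $m$ units, it is at most $m^{-1/(m-1)}$. The best ratio known to us that was previously guaranteed for every such function is $1-1/m$. So the exponent improves for all $m\ge3$, by a factor asymptotic to $\ln m$. We also find the best parameter that is uniform in $f$. Finally, we obtain exact rates of ordinary variable-basis approximation for certain functions outside the convex hull.

Section II contains notation and the results that we use. The main theorem and its incremental version are proven in Section III. Section IV establishes optimality and evaluates the ratio. Section V treats uniform parameters and closed convex hulls, and Section VI discusses the scope of the results.

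## II. Known Bounds and Fixed Coefficients

All linear spaces are real. We write $\operatorname{conv}_nG$ and $\operatorname{span}_nG$ for the sets of convex and linear combinations of at most $n$ elements of $G$. Closure and relative interior are denoted by $\operatorname{cl}$ and $\operatorname{ri}$. We set $\|f-M\|=\inf_{g\in M}\|f-g\|$ and $s_G=\sup_{g\in G}\|g\|$. In the next two theorems, $G$ is a bounded nonempty subset of a Hilbert space.

**Theorem 1 (Maurey–Jones–Barron):** If $f\in\operatorname{cl}\operatorname{conv}G$ and $n\ge1$, then
$$\|f-\operatorname{conv}_nG\|^2\le \frac{s_G^2-\|f\|^2}{n}.$$

The result that we strengthen is [5, Th. 4].

**Theorem 2 (Kůrková–Sanguineti):** Each $f\in\operatorname{conv}G$ admits $\delta_f\in(0,1]$ such that, for all $n\ge1$,
$$\|f-\operatorname{conv}_nG\|^2\le(1-\delta_f^2)^{n-1}(s_G^2-\|f\|^2).$$

For a coefficient vector $w\in\mathbb R^n$, let
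$$S_w(G)=\Big\{\sum_{i=1}^n w_ig_i\ \Big|\ g_1,\dots,g_n\in G\Big\},$$
where units may be repeated. We call $w$ *convex* if its entries are nonnegative and sum to one. In that case $S_w(G)\subseteq\operatorname{conv}_nG$.

Our rates are expressed by the following quantity. Let $A$ be a finite set with at least two elements, $Y=\operatorname{span}(A-A)$, and $d=\dim Y$. A subspace $V\subseteq Y$ divides $A$ into classes, two elements being equivalent when their difference lies in $V$. For a probability distribution $p$ on $A$, let $H(p,V)$ be the Shannon entropy, in nats, of the induced distribution on the classes. Define
$$h(A)=\max_p\ \min_{V\subsetneq Y}\ \frac{H(p,V)}{d-\dim V}. \tag{1}$$
Only finitely many partitions and dimensions occur, so both extrema are attained. Injective affine maps preserve $h(A)$. An elementary calculation, given in Proposition 1 below, shows that
$$h(A)\ge\frac{\ln(d+1)}{d}. \tag{2}$$

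We use two standard facts. The *type* of a sequence is its empirical distribution. Over an alphabet of size $N$, sequences of length $\ell$ have at most $(\ell+1)^N$ types, and the set $T_p$ of sequences of a type $p$ satisfies [16, Sec. 11.1]
$$(\ell+1)^{-N}e^{\ell H(p)}\le\operatorname{card}T_p\le e^{\ell H(p)}. \tag{3}$$
Next, let $\mu$ be the uniform probability measure on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. By Macbeath's theorem [17], nonempty open sets $F_1,F_2\subseteq\mathbb T^d$ satisfy
$$\mu(F_1+F_2)\ge\min\{1,\mu(F_1)+\mu(F_2)\}. \tag{4}$$

## III. Geometric Rates With Universal Coefficients

The following theorem is our main result. Its second part contains Theorem 2.

**Theorem 3:** There exist convex vectors $w^n\in\mathbb R^n$, $n=1,2,\dots$, with positive entries and the following properties.

i) For every normed linear space, every finite subset $A$ with at least two elements, and every nonempty compact $Q\subset\operatorname{ri}\operatorname{conv}A$,
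$$\limsup_{n\to\infty}\ \sup_{f\in Q}\|f-S_{w^n}(A)\|^{1/n}\le e^{-h(A)}.$$

ii) For every bounded subset $G$ of a Hilbert space and every $f\in\operatorname{conv}G$, there is $\delta_f\in(0,1]$ such that, for all $n\ge1$,
$$\|f-S_{w^n}(G)\|^2\le(1-\delta_f^2)^{n-1}(s_G^2-\|f\|^2).$$
If $f\in\operatorname{conv}_mG$ with $m\ge2$, then
$$\limsup_{n\to\infty}\|f-S_{w^n}(G)\|^{1/n}\le m^{-1/(m-1)}.$$

Most of the coefficients will be chosen at random. We first show that the resulting sums approximate a fairly large subset of a torus. A few more coefficients then spread this subset over the whole torus. The probabilities of failure are small enough to treat all dictionaries at once.

Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$, and write $\Sigma_L(A)=S_{(U_1,\dots,U_L)}(A)$. The maximum norm is denoted by $|\cdot|$. A finite set $A\subset\mathbb R^d$ is *normalized* if it contains $0$ and the coordinate vectors $e_1,\dots,e_d$.

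For positive integers $d,N,k,B$ and for $\kappa>0$, let $\mathcal A(d,N,k,B,\kappa)$ be the family of normalized $N$-element sets $A\subset[-B,B]^d$ satisfying two conditions.

a) Every nonzero minor of a matrix with columns in $(A-A)^k\subset\mathbb R^{kd}$ has absolute value at least $1/B$.

b) For every $\ell\ge B$, there is a random sequence $\tau\in A^\ell$ such that, for all subspaces $V\subseteq\mathbb R^d$ and all $y_1,\dots,y_\ell\in\mathbb R^d$,
$$\Pr(\tau_i\in y_i+V\text{ for all }i)\le e^{-\kappa\ell(d-\dim V)}. \tag{5}$$

**Lemma 1:** Let $A\subset\mathbb R^d$ be normalized, $\operatorname{card}A=N$, and $0<\kappa<h(A)$. For every $k$, there is $B$ with $A\in\mathcal A(d,N,k,B,\kappa)$.

*Proof:* The minors in a) take finitely many values, so only b) needs an argument. Fix $\kappa'\in(\kappa,h(A))$. Choose types $p_\ell$ of length $\ell$ converging to a maximizer in (1). For large $\ell$, we have $H(p_\ell,V)\ge\kappa'(d-\dim V)$ for all $V$.

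Let $\tau$ be uniform on $T_{p_\ell}$. By permutation symmetry, its sequence of classes modulo $V$ is uniform among the sequences of the induced type. By (3), the probability in (5) is at most $(\ell+1)^Ne^{-\kappa'\ell(d-\dim V)}$. This gives (5) for all proper subspaces once $\ell$ is large. For $V=\mathbb R^d$, (5) is trivial. □

**Lemma 2:** Let $A\in\mathcal A(d,N,k,B,\kappa)$, $\ell\ge B$, and $\varepsilon=e^{-\kappa\ell}$. Let $E$ be the image of $\Sigma_\ell(A)+(-\varepsilon/2,\varepsilon/2)^d$ in $\mathbb T^d$. For every $\gamma>0$,
$$\Pr\big(\mu(E)<e^{-\gamma\ell}\big)\le C\ell^{kd}e^{-\gamma k\ell},$$
where $C$ depends only on $d,N,k,B$.

*Proof:* Let $\sigma,\tau$ be independent copies of the sequence in b), independent of the $U_i$. For given $U_1,\dots,U_\ell$, set
$$Z=\Pr_{\sigma,\tau}\Big(\Big|\sum_iU_i(\sigma_i-\tau_i)\Big|\le\varepsilon\Big),\qquad
\varphi(x)=\Pr_\sigma\Big(\Big|x-\sum_iU_i\sigma_i\Big|<\frac\varepsilon2\Big).$$
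Then $\int\varphi=\varepsilon^d$ and $\int\varphi^2\le\varepsilon^dZ$. By the Cauchy–Schwarz inequality, $\{\varphi>0\}$ has volume at least $\varepsilon^d/Z$. This set lies in a cube of side $2B\ell+1$, so
$$\mu(E)\ge\frac{\varepsilon^d}{(2B\ell+1)^dZ}. \tag{6}$$

To estimate $\mathbb EZ^k$, take $k$ independent pairs $(\sigma^j,\tau^j)$ and form the vectors
$$x_i=(\sigma_i^1-\tau_i^1,\dots,\sigma_i^k-\tau_i^k)\in(A-A)^k.$$
Then $\mathbb EZ^k=\Pr(|\sum_iU_ix_i|\le\varepsilon)$. The span of $x_1,\dots,x_\ell$ is one of at most $2^{N^{2k}}$ subspaces. Fix one of them, $W$, and let $r=\dim W$.

First suppose that the $x_i$ are given and span $W$. Choose a nonsingular $r\times r$ submatrix of the matrix with columns $x_i$, and condition on the $U_i$ belonging to the other columns. By a) and a change of variables,
$$\Pr_U\Big(\Big|\sum_iU_ix_i\Big|\le\varepsilon\Big)\le B(2\varepsilon)^r. \tag{7}$$
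This also holds when $r=0$.

Next we bound the probability that all $x_i$ lie in $W$. Let $W_j$ be the projection of $W$ onto the first $j$ blocks of $d$ coordinates, and let
$$V_j=\{v\in\mathbb R^d\mid(0,\dots,0,v)\in W_j\}.$$
We have $\dim W_j=\dim W_{j-1}+\dim V_j$, and hence $\sum_j\dim V_j=r$. Condition on the first $j-1$ pairs and on $\sigma^j$. The requirement that the first $j$ blocks of $x_i$ lie in $W_j$ confines $\tau_i^j$ to at most one coset of $V_j$. Applying (5) successively gives
$$\Pr(x_i\in W\text{ for all }i)\le\prod_{j=1}^k\varepsilon^{d-\dim V_j}=\varepsilon^{kd-r}. \tag{8}$$

Multiplying (7) by (8) and summing over $W$, we obtain
$$\mathbb EZ^k\le 2^{N^{2k}+kd}B\,\varepsilon^{kd}.$$
The statement follows from (6) and Markov's inequality for $Z^k$. □

The next lemma enlarges a set by successive random translations, an idea going back to Erdős and Rényi [18]. Inequality (4) provides the very small failure probability that we need.

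**Lemma 3:** Let $\gamma,K>0$, let $\ell$ be sufficiently large in terms of $\gamma$ and $K$, and set $t=\lceil8\gamma\ell\rceil$. Let $E_0\subseteq\mathbb T^d$ be open with $\mu(E_0)\ge e^{-\gamma\ell}$. For independent uniform $v_1,\dots,v_t\in\mathbb T^d$, define $E_j=E_{j-1}\cup(E_{j-1}+v_j)$. Then
$$\Pr\big(1-\mu(E_t)>e^{-K\ell}\big)\le e^{-K\ell}.$$

*Proof:* Fix an integer $J>8$ with $(8/J)^{4\gamma}\le e^{-K}$. Consider a step from $E$ to $E'=E\cup(E+v)$, and put $\alpha=\mu(E)$, $\beta=1-\alpha$. We define success of this step in three cases.

1) If $\alpha\le1/J$, success means $\mu(E')\ge3\alpha/2$. The mean of $\mu(E\cap(E+v))$ is $\alpha^2$, so failure has probability at most $2\alpha\le2/J$.

2) If $\alpha>1/J$ and $\beta>1/J^2$, success means $\mu(E')\ge\alpha+\alpha\beta/J$. The function $\psi(v)=\mu((E+v)\setminus E)$ is continuous and subadditive, and its mean is $\alpha\beta$. Suppose that the open set $F=\{\psi<\alpha\beta/J\}$ has measure greater than $1/J$. By (4), the sum of $J$ copies of $F$ has full measure. On this sum $\psi<\alpha\beta$, which contradicts the value of the mean. So failure has probability at most $1/J$.

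3) If $\beta\le1/J^2$, success means $1-\mu(E')\le\beta^{3/2}$. The mean of $1-\mu(E')$ is $\beta^2$, so failure has probability at most $\beta^{1/2}\le1/J$.

Thus each step fails with conditional probability at most $2/J$. The probability of at least $t/2$ failures is at most $2^t(2/J)^{t/2}\le e^{-K\ell}$.

Outside this event there are more than $4\gamma\ell$ successes. At most $1+3\gamma\ell$ of them occur in case 1). At most $J^4$ occur in case 2), since each of those adds at least $J^{-4}$ to the measure. The others occur in case 3), so for large $\ell$,
$$1-\mu(E_t)\le\exp\big(-(3/2)^{\gamma\ell-J^4-1}\big)\le e^{-K\ell}. \qquad\square$$

For a normalized set $A\subset\mathbb R^d$, define the covering radius
$$\rho_L(A)=\max_{y\in\mathbb R^d}\ \min_{s\in\Sigma_L(A),\,z\in\mathbb Z^d}|y-s-z|.$$
It is nonincreasing in $L$, because $0\in A$.

**Lemma 4:** With probability one, all normalized sets $A$ in all dimensions satisfy
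$$\limsup_{L\to\infty}\rho_L(A)^{1/L}\le e^{-h(A)}.$$

*Proof:* Fix $d,N,B$ and positive rationals $\kappa,\gamma$. Set
$$K=\kappa Nd+1,\qquad k=\lceil K/\gamma\rceil,\qquad\mathcal A=\mathcal A(d,N,k,B,\kappa).$$
For large $\ell$, let $\varepsilon=e^{-\kappa\ell}$, $t=\lceil8\gamma\ell\rceil$, and $L=L(\ell)=\ell+dt$.

Take $A\in\mathcal A$, and let $E_0$ be the set in Lemma 2. Group $U_{\ell+1},\dots,U_L$ into $t$ vectors $v_j\in[0,1]^d$. The coefficients in the $j$th group contribute $0$ if all are assigned the unit $0$. They contribute $v_j$ if assigned $e_1,\dots,e_d$. Hence the set $E_t$ in Lemma 3 lies in the image of $\Sigma_L(A)+(-\varepsilon/2,\varepsilon/2)^d$.

If $1-\mu(E_t)<\varepsilon^d$, then $E_t$ meets every cube of side $\varepsilon$, and so $\rho_L(A)\le\varepsilon$. Since $K>\kappa d$ and the $v_j$ are independent of $E_0$, Lemmas 2 and 3 give
$$\Pr(\rho_L(A)>\varepsilon)\le(C\ell^{kd}+1)e^{-K\ell}, \tag{9}$$
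uniformly over $A\in\mathcal A$.

Order the elements of each $A$, so that $\mathcal A$ becomes a subset of $[-B,B]^{Nd}$. It has an $\varepsilon/L$-net $\mathcal A_\ell\subseteq\mathcal A$ with at most $(2BL/\varepsilon+1)^{Nd}$ members. By (9) and the choice of $K$, the probability that $\rho_L(A)>\varepsilon$ for some $A\in\mathcal A_\ell$ is at most $e^{-\ell}$ times a polynomial in $\ell$. By the Borel–Cantelli lemma, this almost surely happens for only finitely many $\ell$.

Moving each element of $A$ by at most $\varepsilon/L$ moves each sum in $\Sigma_L(A)$ by at most $\varepsilon$. So, almost surely, $\rho_{L(\ell)}(A)\le2e^{-\kappa\ell}$ for all large $\ell$ and all $A\in\mathcal A$. Since $L(\ell)/\ell\to1+8d\gamma$, monotonicity yields
$$\limsup_{L\to\infty}\rho_L(A)^{1/L}\le e^{-\kappa/(1+8d\gamma)}\qquad(A\in\mathcal A).$$

There are countably many choices of $d,N,B,\kappa,\gamma$, so almost surely this conclusion holds for all of them. By Lemma 1, it applies to any given normalized $A$ with $\kappa$ arbitrarily close to $h(A)$ and $\gamma$ arbitrarily small. □

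*Proof of Theorem 3:* Fix positive numbers $U_1,U_2,\ldots\le1$ for which the conclusion of Lemma 4 holds. For each $n$, let
$$b=\lceil n^{2/3}\rceil,\qquad c=\lceil n^{1/2}\rceil,\qquad L=n-2b,\qquad M=b(c+1).$$
For the finitely many $n$ with $L\le0$, take equal coefficients. Otherwise, put $T=M+U_1+\dots+U_L$ and
$$w^n=\frac1T\big(\underbrace{c,\dots,c}_{b},\underbrace{1,\dots,1}_{b},U_1,\dots,U_L\big). \tag{10}$$

i) Convex combinations commute with affine maps, and norms in finite dimension are equivalent. So we may assume that $A\subset\mathbb R^d$ is normalized and use the maximum norm. Let $N=\operatorname{card}A$. The compact set $Q$ lies in a copy of $\operatorname{conv}A$ contracted towards the average of the elements of $A$. Hence there is $\eta>0$ such that every $f\in Q$ has a convex representation $f=\sum_{g\in A}a_gg$ with all $a_g\ge\eta$.

Choose integers $M_g$ with sum $M$ and $|M_g-Ma_g|\le1$. Since $T-M\le n$, the vector
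$$y=Tf-\sum_gM_gg$$
has norm $O(n)$, with a constant depending only on $A$. Choose $s\in\Sigma_L(A)$ and $z\in\mathbb Z^d$ with $|y-s-z|\le\rho_L(A)$. Then also $|z|=O(n)$.

Add $z_j$ to $M_{e_j}$ for each $j$, and subtract $\sum_jz_j$ from $M_0$. The resulting integers $M'_g$ still sum to $M$. Since $M/n\to\infty$, they are nonnegative for large $n$, uniformly over $Q$. Moreover,
$$\Big|Tf-s-\sum_gM'_gg\Big|\le\rho_L(A).$$

It remains to realize the totals $M'_g$ with the $2b$ integer coefficients in (10). For large $n$ we have $b\ge Nc$, so
$$\sum_g\lfloor M'_g/c\rfloor\ge M/c-N\ge b.$$
Thus the $b$ coefficients equal to $c$ can be assigned without exceeding any $M'_g$. The $b$ coefficients equal to $1$ fill the deficits exactly. Therefore the distance from $f$ to $S_{w^n}(A)$ is at most $\rho_L(A)/T$. As $L/n\to1$, Lemma 4 proves i).

ii) If $f\in G$, all errors vanish. Otherwise, write $f=\sum_{g\in A}a_gg$, where $A\subseteq G$, $2\le\operatorname{card}A\le m$, and all $a_g>0$. Then $f\in\operatorname{ri}\operatorname{conv}A$. Since $\ln(d+1)/d$ decreases with $d$, part i) and (2) give the asymptotic bound.

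Following Maurey, draw the units independently with probabilities $a_g$. Averaging the squared error gives
$$\|f-S_{w^n}(G)\|^2\le\sum_i(w_i^n)^2\sum_ga_g\|g-f\|^2\le\sum_i(w_i^n)^2\,(s_G^2-\|f\|^2).$$
This settles $n=1$ and shows that $s_G^2-\|f\|^2>0$. It also shows that each of the numbers
$$\left(\frac{\|f-S_{w^n}(G)\|^2}{s_G^2-\|f\|^2}\right)^{1/(n-1)},\qquad n\ge2,$$
is less than one. Their upper limit is less than one as well, and hence so is their supremum. Take $1-\delta_f^2$ to be this supremum. □

The construction in [5] is incremental:
$$f_1=g_1,\qquad f_n=\alpha_nf_{n-1}+(1-\alpha_n)g_n. \tag{11}$$
The ratio in Theorem 3 can be attained in this form, with step sizes common to a whole set of targets.

**Corollary 1:** Let $A$ and $Q$ be as in Theorem 3 i). There are $\alpha_n\in(0,1)$ such that every $f\in Q$ admits units $g_n\in A$ for which (11) satisfies
$$\|f-f_n\|\le e^{-nh(A)+o(n)},$$
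uniformly over $Q$.

*Proof:* Translate so that $0\in\operatorname{ri}\operatorname{conv}A$. For small $\eta\in(0,1)$, the compact set
$$Q'=\{uf\mid1\le u\le1+\eta,\ f\in Q\}\cup\{y\in\operatorname{span}A\mid\|y\|\le\eta\}$$
lies in $\operatorname{ri}\operatorname{conv}A$. By Theorem 3, each point of $Q'$ is within $\eta\theta_k$ of $S_{w^k}(A)$, where $\theta_k=e^{-kh(A)+o(k)}$. Choose $k_0$ with $\theta_k\le\eta/2$ for $k\ge k_0$. Set $t_{k_0}=1$, $t_{k+1}=\theta_kt_k$, and $T=\sum_{k\ge k_0}t_k\le1+\eta$.

Concatenate the blocks $t_kw^k$, $k\ge k_0$, into a sequence $c_1,c_2,\dots$. Approximate $Tf\in Q'$ with the first block. The remainder, divided by $t_{k_0+1}$, again lies in $Q'$, so we can continue with the next block. This gives $Tf=\sum_ic_ig_i$ with $g_i\in A$.

The averages $f_n=\sum_{i\le n}c_ig_i/\sum_{i\le n}c_i$ satisfy (11) with step sizes independent of $f$. If $n$ belongs to block $k$, then
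$$\|f-f_n\|\le\operatorname{diam}A\sum_{i>n}c_i\le2t_k\operatorname{diam}A.$$
Finally, $n=k^2/2+O(k)$ and $\ln t_k=-h(A)k^2/2+o(k^2)$. □

## IV. Optimality and Values of the Ratio

The ratio $e^{-h(A)}$ cannot be improved even by signed coefficients designed for the particular dictionary.

**Theorem 4:** Let $A$ be a subset of a normed linear space with $N$ elements, $2\le N<\infty$, and let $\lambda$ be the uniform probability measure on $\operatorname{conv}A$. There is $C$ such that, for all $n$, $w\in\mathbb R^n$, and $\varepsilon>0$,
$$\lambda\{f\mid\|f-S_w(A)\|\le\varepsilon\}\le C(n+1)^Ne^{nh(A)}\varepsilon. \tag{12}$$
Consequently, for any sequence $v^n\in\mathbb R^n$ and for $\lambda$-almost every $f$,
$$\liminf_{n\to\infty}\|f-S_{v^n}(A)\|^{1/n}\ge e^{-h(A)}.$$

*Proof:* We may assume $e^{nh(A)}\varepsilon\le1$. Fix a type $p$ of length $n$. By (1), there is a subspace $V$ of codimension $k\ge1$ in $Y=\operatorname{span}(A-A)$ with $H(p,V)\le kh(A)$. By (3), sequences of type $p$ produce at most $e^{nkh(A)}$ sequences of classes modulo $V$. Their sums with coefficients $w$ therefore lie in at most that many cosets of $V$.

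If two points of $\operatorname{conv}A$ are within $\varepsilon$ of one coset, their difference lies in $Y$ and is within $2\varepsilon$ of $V$. Comparison with a Euclidean norm on $Y$ shows that all such points form a set of measure at most $C\varepsilon^k$, with $C$ independent of $V$. So the type $p$ contributes at most
$$C(e^{nh(A)}\varepsilon)^k\le Ce^{nh(A)}\varepsilon.$$
Summing over types proves (12). For the last statement, apply the Borel–Cantelli lemma with
$$\varepsilon_n=(n+1)^{-N-2}e^{-nh(A)}. \tag{13}$$
□

Thus, for the vectors (10) and every finite $A$, the limit of $\|f-S_{w^n}(A)\|^{1/n}$ exists and equals $e^{-h(A)}$ for almost every $f\in\operatorname{conv}A$. The next proposition evaluates this limit.

**Proposition 1:** If $A$ has $N$ elements and affine dimension $d\ge1$, then
$$\frac{\ln(d+1)}d\le h(A)\le\frac{\ln N}d.$$
The upper bound is attained when $A$ is affinely independent. It is also attained for almost every choice of $N>d$ points in $\mathbb R^d$.

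*Proof:* The upper bound follows by taking $V=\{0\}$ in (1).

Suppose that every proper subspace $V$ divides $A$ into at least $N-\dim V$ classes. Let $p$ be uniform, and let $n_1,\dots,n_c$ be the class sizes. Convexity gives $x\ln x\le\frac{x-1}{N-1}N\ln N$ on $[1,N]$. Hence
$$H(p,V)=\ln N-\frac1N\sum_in_i\ln n_i\ge\Big(1-\frac{N-c}{N-1}\Big)\ln N\ge\Big(1-\frac{\dim V}d\Big)\ln N,$$
and the upper bound is attained.

If the assumption on classes fails, spanning trees of the classes contain a forest with $\dim V+1\le d$ edges whose difference vectors lie in $V$. These vectors are linearly dependent. This is impossible for an affinely independent set. For each forest it has Lebesgue measure zero, since its edge vectors can be prescribed arbitrarily.

The lower bound follows by restricting $p$ to $d+1$ affinely independent elements. □

For $m$ orthonormal functions, the optimal ratio is therefore exactly $m^{-1/(m-1)}$. For $m=3$, it is $1/\sqrt3$, compared with $2/3$ from [9]. In general, counting points does not determine the ratio. For example, if $A$ lies in two parallel hyperplanes of its affine hull, then $h(A)\le\ln2$, however large $N$ is.

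## V. Uniform Parameters and Closed Convex Hulls

In Theorem 3, the stage at which the optimal ratio takes effect depends on $f$. We now ask for one parameter valid for all $n$ and all $f\in\operatorname{conv}_mG$. The proof combines the geometric progression of [9] with a variance estimate for the last unit.

**Theorem 5:** Let $m\ge2$, $q=1-1/m$, and define $w\in\mathbb R^n$ by $w_i=q^{i-1}/m$ for $i<n$ and $w_n=q^{n-1}$. For every bounded subset $G$ of a Hilbert space and every $f\in\operatorname{conv}_mG$,
$$\|f-S_w(G)\|^2\le\Big(1-\frac1m\Big)^{n-1}(s_G^2-\|f\|^2).$$

*Proof:* Write $f=\sum_{j=1}^ma_jg_j$ as a convex combination, and start with the masses $a_j$. Before step $i<n$, the remaining masses sum to $q^{i-1}$, so one of them is at least $w_i$. Subtract $w_i$ from it and select the corresponding unit.

After $n-1$ steps, the remaining masses satisfy $0\le b_j\le a_j$ and $\sum_jb_j=w_n$. Let $u=\sum_jb_jg_j/w_n$, and select as the last unit a $g_j$ nearest to $u$. Since $u$ minimizes $\sum_jb_j\|g_j-\cdot\|^2$, the squared error is at most
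$$w_n\sum_jb_j\|g_j-u\|^2\le w_n\sum_ja_j\|g_j-f\|^2\le q^{n-1}(s_G^2-\|f\|^2). \qquad\square$$

Coefficients that do not depend on the target can be used at all points of a domain simultaneously. This yields results on ordinary variable-basis approximation, with adjustable coefficients.

Let $\Omega$ be a probability space and $A\subset\mathbb R^k$ a finite set of affine dimension $d\ge1$. Denote by $G_A\subset L_2(\Omega;\mathbb R^k)$ the dictionary of all measurable $A$-valued functions. When $A=\{e_1,\dots,e_m\}$, its elements are classifiers with $m$ classes, and $\operatorname{conv}_nG_A$ consists of weighted votes of $n$ classifiers.

**Theorem 6:** The dictionary $G=G_A$ has the following properties.

i) The set $\operatorname{cl}\operatorname{conv}G$ consists of all measurable functions with values in $\operatorname{conv}A$. Each such $f$ satisfies, for all $n\ge1$,
$$\|f-\operatorname{conv}_nG\|^2\le\Big(1-\frac1{d+1}\Big)^{n-1}(s_G^2-\|f\|^2).$$

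ii) Suppose that $f$ takes values in a compact subset of $\operatorname{ri}\operatorname{conv}A$ and that its distribution is not singular with respect to $\lambda$. Then
$$\lim_{n\to\infty}\|f-\operatorname{conv}_nG\|^{1/n}=\lim_{n\to\infty}\|f-\operatorname{span}_nG\|^{1/n}=e^{-h(A)}.$$

iii) Let $A=\{e_1,\dots,e_m\}$ and $\Omega=[0,1]$ with Lebesgue measure. Then the constant $1/(d+1)=1/m$ in i) cannot be increased.

*Proof:* i) The functions with values in $\operatorname{conv}A$ form a closed convex set containing $G$. For such an $f$, Carathéodory's theorem gives $f(x)\in\operatorname{conv}_{d+1}A$. Let $w$ be the vector of Theorem 5 with $m=d+1$. At each $x$, choose the first tuple in a fixed ordering of $A^n$ whose sum with coefficients $w$ is nearest to $f(x)$. This defines $n$ measurable $A$-valued functions. Integrating the bound of Theorem 5 proves the estimate, since $s_G=s_A$. In particular, $f\in\operatorname{cl}\operatorname{conv}G$.

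ii) The same pointwise selection, with Theorem 3 i), gives the upper bound. An element of $\operatorname{span}_nG$ with coefficient vector $w$ takes its values in $S_w(A)$. Let $2c>0$ be the mass of the absolutely continuous part of the distribution of $f$, and take $\varepsilon_n$ from (13). By (12), for large $n$ and every $w$, the distance from $f(x)$ to $S_w(A)$ exceeds $\varepsilon_n$ with probability at least $c$. Thus $\|f-\operatorname{span}_nG\|\ge\sqrt c\,\varepsilon_n$.

iii) Put $q=1-1/m$. For $0\le R\le1$, let
$$y(R)=(1-qR)e_1+\frac Rm(e_2+\dots+e_m).$$
This curve is $1$-Lipschitz, and $1-\|y(R)\|^2\le2R$. For a convex vector with $w_1\ge\dots\ge w_n$, define
$$\phi(R)=\|y(R)-S_w(A)\|,\qquad R_i=w_i+\dots+w_n,\qquad R_{n+1}=0.$$

Consider a best approximation to $y(R_i)$ from $S_w(A)$. If one of $w_1,\dots,w_i$ is assigned to a unit $e_j$ with $j\ge2$, then $w_i\le R_i/m+\phi(R_i)$. Otherwise, the first coordinate gives $1-R_i+w_i\le1-qR_i+\phi(R_i)$, which is the same inequality. Hence
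$$R_{i+1}\ge qR_i-\phi(R_i). \tag{14}$$

Suppose that i) holds with $q$ replaced by some $q_0\in(0,q)$. Take $n$ large enough that $\beta=q_0^{n-1}\le1/e$, and set $D=32\beta\ln(1/\beta)$. Let $f=y(R)$, where $R:\Omega\to[\beta,1]$ has density proportional to $R^{-2}$. Some element of $\operatorname{conv}_nG$ has squared error at most $2\beta(1-\|f\|^2)$. Its coefficient vector satisfies
$$\int_\beta^1\frac{\phi(R)^2}{R^2}\,dR\le4\beta\ln\frac1\beta=\frac D8. \tag{15}$$

For $D<R\le1$, put $\theta=\min\{\phi(R),R\}$. On $[R-\theta/2,R]\subseteq[\beta,1]$, we have $\phi\ge\theta/2$. So (15) gives $\theta^3\le DR^2<R^3$, and therefore $\phi(R)\le D^{1/3}R^{2/3}$. By (14),
$$R_{i+1}\ge qR_i-D^{1/3}R_i^{2/3}.$$
This holds for $R_i\le D$ too, because its right-hand side is then nonpositive. With $x=(qR_i)^{1/3}$ and $q\ge1/2$, it implies $R_{i+1}\ge x^2(x-2D^{1/3})$. Thus
$$R_{i+1}^{1/3}\ge q^{1/3}R_i^{1/3}-2D^{1/3}.$$
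Iterating from $R_1=1$ to $R_{n+1}=0$, we obtain
$$q^{n/3}\le\frac{2D^{1/3}}{1-q^{1/3}}.$$
Since $D=O(nq_0^n)$, this is impossible for large $n$. □

Part iii) also shows that $\delta^2=1/m$ is optimal in Theorem 5 among all convex coefficients depending only on $m$ and $n$. Any better pointwise bound could be integrated as in part i).

The functions in part ii) take infinitely many values, so Theorem 2 does not apply to them. For classifiers with $m$ classes, their exact ratio is $m^{-1/(m-1)}$.

## VI. Discussion

The geometric bound of Kůrková and Sanguineti does not require fitted coefficients. One sequence of coefficient vectors gives it for every dictionary and every function in the convex hull. For each finite dictionary, that sequence is asymptotically as good as any fixed coefficients designed for the dictionary. If the parameter must be uniform over convex combinations of $m$ units, its best value is $\delta^2=1/m$.

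For $f\in\operatorname{conv}_mG$ and $n\ge m$, the gain lies in the much smaller class of approximants, since $\|f-\operatorname{conv}_nG\|$ is already zero. For the dictionaries in Theorem 6, the gain concerns the usual best approximation error. There the geometric bound extends to the whole closed convex hull, which is impossible for general dictionaries [5, Sec. IV].

The proof of Theorem 5 is a greedy procedure that starts from a representation of $f$. The proof of Theorem 3 is probabilistic. It shows that almost every choice of the numbers in (10) works, but it gives neither an efficient selection of units nor an explicit subexponential factor. We leave these two questions open.
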